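# When a Measurement Model That Fits Is True

Claude

*Autonomous unpublished manuscript*

**Abstract**

A latent variable model can reproduce a covariance matrix perfectly and still misdescribe the process behind it. We give rank conditions on a fitted measurement model under which this happens with probability zero. The fitted model may have cross-loadings and direct effects among its indicators, and it need not have any pure indicator. The true model may have any number of latents with any joint distribution; only its measurement parameters are taken to be generic. Under our conditions the fitted direct effects are the true ones, and indicators with no common parent in the fit have none in reality. If no true latent has exactly one indicator and the measured latents are not collinear, the entire fitted model is true. For factor models, the conditions ask only that the model stay locally identified when any one indicator is dropped. Among graphs with enough indicators per latent, we characterize exactly those that can be established in this way. We also bound the error in the direct effects at the root-$N$ rate, uniformly over all latent structures.

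**Keywords:** causal discovery, latent variable models, confirmatory factor analysis, equivalent models, identifiability

## 1 Introduction

Much of what science says about abilities, attitudes and diseases rests on models that were proposed, estimated and found to fit. The usual warning is that such a model has only escaped refutation. Other models, perhaps with very different hidden causes, may fit just as well.

Take a questionnaire with eight items on anxiety and eight on fatigue. Suppose its covariances are reproduced by two latents and one direct effect, from an anxiety item to a fatigue item. A skeptic may reply that those two items share a third hidden cause, or that the sixteen items have dozens of hidden causes, related in nonlinear ways. No conditional independence among the items is available to settle the dispute. We will show that, after a few rank computations on the fitted model, the direct effect can nevertheless be asserted, together with its value.

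The right standard for such an assertion was set by Silva and Scheines (2004). They call an inference sound if it is correct for *every* distribution of the latents and *almost every* value of the linear measurement parameters. Their aim was to determine which measurement models are compatible with a covariance matrix. They obtained rules that exclude some edges, and an algorithm that discards impure indicators. Establishing the impurities themselves, and deciding which models are score equivalent, remained out of reach.

This paper meets their standard for whole models, impurities included. Once the latent distribution is fixed, each true parameter moves the covariance matrix in a direction of rank at most two. Unless a fit is an accident, the fitted model must be able to follow all these directions. We show that polynomially many checks on its tangent space then rule out an unbounded family of rivals. No preference for simpler models is involved, and the latents need not be faithful to any graph.

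The paper has the following plan:

- **Section 2: Related work** places the results among earlier guarantees;
- **Section 3: Problem statement and assumptions** defines true models, fits and soundness;
- **Section 4: Certifying measurement models** gives the rank conditions and the main theorem;
- **Section 5: Impurity and identifiability** gives a graphical criterion and consequences for score equivalence;
- **Section 6: Statistical learning** treats approximate fit;
- **Section 7: Discussion and future work** lists what remains open.

## 2 Related work

Classical identification theory takes the model as known and asks whether its parameters are determined. Anderson and Rubin (1956) give a row deletion condition, whose counting form appears in Sato (1992). Shapiro (1985) and Bekker and ten Berge (1997) treat unrestricted loadings. Barber et al. (2022) and Hochsprung et al. (2026) identify direct effects when the latent factor graph is given. These results do not exclude other graphs, a difficulty documented by MacCallum et al. (1993).

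The closest work is that of Silva and Scheines (2004, 2005), whose model class and notion of soundness we adopt. Silva et al. (2006) and Kummerfeld and Ramsey (2016) search for pure submodels. Silva (2010) retains some impure indicators by further tetrad rules, and Spirtes (2013) extends the calculus of rank constraints to partly nonlinear systems. All of these argue from particular vanishing determinants.

A second line recovers richer structures, provided the truth is assumed to lie in a restricted class. Anandkumar et al. (2013) assume graph expansion. Huang et al. (2022), Dong et al. (2024) and Ng et al. (2024) assume enough pure children for each latent or group of latents, and Kim and Zhou (2026) assume a unique child per latent. Asiaee et al. (2026) take the sparsest representation as their target. Dai et al. (2026) need no structural assumption, but use linear models with independent non-Gaussian noise. In our main theorem, the demanding hypotheses concern the fit and can be checked. We know of no earlier result that validates a general impure model, from covariances, against unrestricted latent structures.

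We borrow several ideas. Jacobians and tangent cones are used to compare given models by Luijben (1991) and Evans (2020). The use of one spare indicator was suggested by the theorem of Tanigawa (2015) that a graph which stays rigid after deleting any vertex is globally rigid. Visible edges are due to Zhang (2008); here the witness of visibility may be latent.

## 3 Problem statement and assumptions

**Definition 1 (Latent variable graph)** *A latent variable graph is a directed graph on $n\ge2$ observed nodes, called indicators, and finitely many latent nodes. No indicator is an ancestor of a latent or lies on a cycle. The edges into indicators form the measurement model. An edge between two indicators is a direct edge.*

By the *children* of a node or set of nodes we always mean its observed children, written $\mathrm{ch}(\cdot)$.

### 3.1 Interpretation and parameterization

The data come from an unknown latent variable graph $G$ through
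$$X=BX+\Lambda L+\epsilon .$$
Here $L$ lists the latents that have children. The entries $b_{ip}$ of $B$ and $\lambda_{ij}$ of $\Lambda$ are free on the edges of $G$ and zero elsewhere. All means are zero. The errors are uncorrelated with $L$ and have a positive diagonal covariance matrix $\Psi$. The distribution of $L$ is arbitrary, subject to finite positive variances, and its covariance matrix is $\Phi$. This includes the *semilinear* models of Silva and Scheines (2004).

The measurement parameters are $\theta=(B,\Lambda,\Psi)$. With $A=(I-B)^{-1}$, the observed covariance matrix is
$$\Sigma=A(\Lambda\Phi\Lambda^T+\Psi)A^T .$$
The true model is *proper* if every component of $L$ has at least two children and $\Phi$ is nonsingular. We assume this only where stated.

### 3.2 Fits and soundness

**Definition 2 (Candidate and fit)** *A candidate $H$ is a measurement model on the same indicators, with $k$ latents. A parameter value $\eta=(\hat B,\hat\Lambda,\hat\Phi,\hat\Psi)$ has $\hat B$ and $\hat\Lambda$ supported on the edges of $H$, $\hat\Lambda$ of rank $k$, $\hat\Phi$ positive definite, and $\hat\Psi$ positive diagonal. Put $\hat A=(I-\hat B)^{-1}$ and*
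$$\hat R=\hat\Lambda\hat\Phi\hat\Lambda^T+\hat\Psi,\qquad \Sigma_H(\eta)=\hat A\hat R\hat A^T .$$
*The value $\eta$ is a fit if $\Sigma_H(\eta)=\Sigma$. The dimension of $H$ is that of the image of $\Sigma_H$.*

**Definition 3 (Soundness)** *A statement about fits is sound if, for every $G$ and every latent distribution, there is a Lebesgue null set of $\theta$ outside which the statement holds for all fits of all candidates.*

Since the statement covers all candidates at once, $H$ may be chosen after looking at $\Sigma$. There are finitely many candidates, so in proofs we can fix one. Our problem is to find *conditions, checkable from a fit alone, under which it is sound to conclude that the fit is the truth.*

## 4 Certifying measurement models

We assume for now that $\Sigma$ is known. Proofs are in the Appendix.

### 4.1 The tangent space of a fit

Write $e_i$ for the $i$th unit vector and $x\circ y=xy^T+yx^T$. The first-order changes of $\hat\Lambda\hat\Phi\hat\Lambda^T$ form the space
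$$\mathcal S=\{M\hat\Phi\hat\Lambda^T+\hat\Lambda\hat\Phi M^T+\hat\Lambda Q\hat\Lambda^T\},$$
where $M$ has the loading pattern of $H$ and $Q$ is symmetric. Let $T_0$ be the sum of $\mathcal S$ and the diagonal matrices. Put $c_p=(I-\hat B)\Sigma_H(\eta)e_p$ and
$$T=T_0+\mathrm{span}\{e_i\circ c_p:\ p\to i\text{ is a direct edge of }H\}.$$
Then $T_0$ is the range of the Jacobian of $\hat R$. Since $\partial\Sigma_H/\partial\hat b_{ip}=\hat Ae_i\circ\Sigma_He_p$, the range of the Jacobian of $\Sigma_H$ is $\hat AT\hat A^T$.

The link with the true model is the following version of Sard's theorem.

**Lemma 1** *Let $f$ and $g$ be polynomial maps from open semialgebraic sets into the same vector space. For almost every $\theta$, every $\eta$ with $f(\eta)=g(\theta)$ satisfies $\mathrm{range}\,Dg(\theta)\subseteq\mathrm{range}\,Df(\eta)$.*

### 4.2 Conditions for direct effects

Fix an ordering of the indicators in which parents in $H$ precede their children. For a direct edge $p\to i$, let $Z(p,i)$ consist of $p$, $i$, and the children of $p$ that come after $i$. The first two rank conditions are:

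> **RC1.** If $p\ne i$ and $p\to i$ is not an edge of $H$, then $e_i\circ c_p\notin T$.
>
> **RC2.** For each direct edge $p\to i$ of $H$, every $\Gamma\in T$ that vanishes outside $Z(p,i)\times Z(p,i)$ has $\Gamma_{pi}=0$.

RC1 says that any one omitted edge would be identified, to first order, if it were added. RC2 says that the error covariance of $p$ and $i$ would be identified if the errors in $Z(p,i)$ were allowed to correlate.

**Theorem 1** *It is sound to conclude that $\hat B=B$ for every fit satisfying RC1 and RC2.*

The true confounding is unrestricted here: $\Lambda\Phi\Lambda^T$ may be dense and of full rank. The proof also makes no use of the form of $\hat R$. It applies to any polynomial family of residual covariances, such as one with correlated errors, if $T_0$ is taken to be the range of its Jacobian.

### 4.3 Conditions for latent variables

The other two conditions concern only the factor part of the fit:

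> **RC3.** For each indicator $i$: if $S\in\mathcal S$, $D$ is diagonal, and $S+D$ vanishes outside row and column $i$, then $D_{jj}=0$ for all $j\neq i$.
>
> **RC4.** For each indicator $i$ and each latent $l$ of $H$, the rows of $\hat\Lambda$ outside $\mathrm{ch}(l)\cup\{i\}$ have rank $k-1$.

These are the familiar rank conditions for local identification, imposed with one indicator deleted. RC3 identifies the error variances and RC4 excludes rotations. If $H$ has no direct edges, then RC2 is vacuous and RC3 implies RC1 (Lemma 2(d) in the Appendix).

**Theorem 2** *For fits that satisfy RC3 and have $\hat B=B$, the following statements are sound.*

*(a) If RC4 holds, the children of any true latent with at least two children have a common latent parent in $H$.*

*(b) If no true latent has exactly one child, then $\hat\Psi=\Psi$. Moreover, some linear function $F$ of $L$ has covariance matrix $\hat\Phi$ and satisfies $X=\hat BX+\hat\Lambda F+\epsilon$ almost surely.*

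*(c) If RC4 holds and the true model is proper, then $L$ has $k$ components, and $F=L$, $\hat\Lambda=\Lambda$ and $\hat\Phi=\Phi$ up to the order and scale of the latents.*

RC3 is mild. With unrestricted loadings it holds generically when $(n-k)(n-k-1)/2\ge n-1$, which is the Ledermann bound for $n-1$ indicators (Shapiro, 1985). This allows $k=n-O(\sqrt n)$ latents.

The spare indicator cannot simply be omitted. Let $H$ have two correlated latents with children $\{1,2\}$ and $\{3,4\}$. It has nine identified parameters, so locally it fits every matrix on the hypersurface $\sigma_{13}\sigma_{24}=\sigma_{14}\sigma_{23}$. A true model in which the first latent also has small loadings on $3$ and $4$ stays on this hypersurface, and (a) fails.

The proviso in (b) is needed too. Given a factor model satisfying RC3, let each indicator have a private latent instead, and give these $n$ latents the covariance matrix $\hat\Lambda\hat\Phi\hat\Lambda^T+\hat\Psi/2$. The factor model then fits for all nonzero loadings, always with the wrong error variances.

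### 4.4 Algorithm

Table 1 collects the tests. They take $O(n^2)$ rank computations on matrices with $O(n^2)$ rows and columns.

> **Algorithm** CERTIFYFIT
> Input: a candidate $H$ and a fit $\eta$
>
> 1. Delete from $H$ every edge whose fitted coefficient is zero.
> 2. Compute $\mathcal S$ and $T$ for the resulting graph.
> 3. If RC1–RC4 hold, accept and return that graph. Otherwise abstain.

Table 1: Certifying a fitted measurement model.

**Theorem 3** *Whenever* CERTIFYFIT *accepts, the following conclusions are sound.*

1. *The direct edges of the output and their coefficients are exactly the true ones.*
2. *Indicators with no common parent in the output have none in $G$.*
3. *If the true model is proper, the output is the true measurement model, and the fitted loadings, error variances and latent covariances are the true ones, up to the order and scale of the latents.*

In the last case $\hat\Phi$ can be passed to any covariance-based search for the structure among the latents.

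## 5 Impurity and identifiability

We now ask which graphs can be certified. Let $d$ be the largest number of direct edges incident to one indicator.

**Definition 4 (Well measured graph)** *Put $h(r)=2r+2$ if $d=0$, and $h(r)=(2r+1)(d^2+1)+2$ otherwise. A candidate is well measured if*

*(i) every nonempty set $J$ of latents has at least $h(|J|)$ children;*

*(ii) for every latent $l$, every nonempty set $J$ of other latents has at least $|J|+d+1$ children outside $\mathrm{ch}(l)$.*

**Definition 5 (Visible edge)** *A direct edge $p\to i$ is visible if some parent of $p$, latent or observed, is not a parent of $i$.*

The questionnaire of Section 1 is well measured, and its direct edge is visible. For well measured graphs, visibility is exactly what is needed.

**Theorem 4** *Let $H$ be well measured, and fix any positive definite $\hat\Phi$.*

*(a) If every direct edge is visible, then RC1–RC4 hold for almost every $(\hat B,\hat\Lambda,\hat\Psi)$.*

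*(b) If some direct edge is not visible, there is no set of $(\hat B,\hat\Lambda,\hat\Psi)$ of positive measure on which it is sound to conclude from a fit that this edge is in $G$.*

Theorems 3 and 4 together give an identifiability result.

**Corollary 1** *Suppose the true measurement model is well measured and its direct edges are visible. For every nonsingular $\Phi$ and almost every $\theta$, an accepted fit exists, and every accepted fit of every candidate returns the true measurement model.*

In such a model the hidden causes are useful: with their help, every direct edge is oriented from covariances alone.

The next result settles score equivalence for certifiable graphs. It also turns the local conditions into global identification.

**Corollary 2** *Suppose RC1–RC4 hold at almost every parameter value of $H$. Then for almost every $\eta$:*

*(a) $\eta$ is the only fit of $H$ to $\Sigma_H(\eta)$, up to the order and scale of the latents;*

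*(b) if another candidate has at least two children per latent and has $\Sigma_H(\eta)$ in the closure of its image, then it is a relabeling of $H$ or has strictly larger dimension.*

Candidates with the same maximized Gaussian likelihood on all samples have the same closure, and hence the same dimension. So $H$ is alone in its score equivalence class among these candidates.

Silva and Scheines (2004) restrict themselves to constraints on a bounded number of variables. Such constraints need not exist in the models we can certify.

**Proposition 1** *For every $m$ there is a well measured graph with no direct edges and two latent parents per indicator, whose model places no restriction on the covariance matrix of any $m$ indicators beyond positive definiteness.*

## 6 Statistical learning

In a sample, fit is only approximate. A guarantee that holds with probability one could then be of little use, since near coincidences might become more frequent as the number of latents grows. For direct effects, this does not happen.

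Norms and distances below are Euclidean. Say that $\eta$ has *margin* $\gamma$ if
$$\mathrm{dist}(e_i\circ c_p,T)\ge\gamma\quad\text{and}\quad\mathrm{dist}(\Gamma,T)\ge\gamma|\Gamma_{pi}|,$$
the first for all pairs in RC1, and the second for all direct edges $p\to i$ and all symmetric $\Gamma$ supported on $Z(p,i)\times Z(p,i)$. RC1 and RC2 hold exactly when $\eta$ has some positive margin.

**Theorem 5** *Fix $H$, a compact set $\mathcal K$ of parameter values at which the Jacobian of $\Sigma_H$ has its maximal rank, and $\gamma,\kappa>0$. There is a constant $C$ with the following property. Take any $G$, $\Phi$ and $\Lambda$ with $\|\Lambda\Phi\Lambda^T\|\le\kappa$, and any $\delta,t>0$. Consider the pairs $(B,\Psi)$ with entries in $[-\kappa,\kappa]$ for which some $\eta\in\mathcal K$ of margin $\gamma$ satisfies*
$$\|\Sigma-\Sigma_H(\eta)\|\le\delta\quad\text{and}\quad\|\hat B-B\|>t .$$
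*These pairs have Lebesgue measure at most $C\delta/t$.*

**Corollary 3** *In this setting, let $(B,\Psi)$ be drawn from a density bounded by $\kappa$ on that box. Then draw $N$ independent observations whose fourth moments are at most $\kappa$. Fix $\rho>0$. Consider any procedure that either abstains or reports some $\eta\in\mathcal K$ of margin $\gamma$ with $\Sigma_H(\eta)$ within $\rho/\sqrt N$ of the sample covariance matrix. For each $\alpha>0$ there is a constant $C_\alpha$ such that*
$$P\big(\text{the procedure reports, and }\|\hat B-B\|>C_\alpha/\sqrt N\big)\le\alpha$$
*for all $N$, all $G$, and all latent distributions and loadings within the stated bounds.*

Robins et al. (2003) rule out uniformly consistent causal inference when the worst case is taken over all faithful parameters. Corollary 3 is compatible with this. It averages over $(B,\Psi)$ and takes the worst case over everything latent.

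## 7 Discussion and future work

A measurement model that fits, and is identified with a little to spare, can be shown to be correct with no purity assumption and no model of the latent system. Several questions remain:

- *search:* certification takes polynomial time, but we give no efficient method for finding a candidate that fits;
- *completeness:* RC1–RC4 are sufficient conditions. We have an exact criterion only for well measured graphs, and the constants in Definition 4 are not optimized;
- *partial conclusions:* when an edge is not visible, other features of the graph should still be recoverable;
- *subsets of indicators:* our candidates cover all observed variables. The rules of Silva and Scheines (2004) apply to subsets, and remain useful when no full model passes;
- *practice:* the constants of Section 6 are not explicit, and we report no experiments.

# Appendix

## A Proofs

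Let $U$ be the column space of $\hat\Lambda$, and $\mathbb R^W$ the vectors supported in an index set $W$. Every $S\in\mathcal S$ satisfies $z^TSz=0$ for $z\in U^\perp$.

We use these standard facts on semialgebraic sets (Bochnak et al., 1998; van den Dries, 1998).

- Sets defined from them by quantifiers are semialgebraic, and one of positive measure has interior points.
- A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is piecewise $C^1$.
- The number of connected components is bounded over a semialgebraic family.
- For nonempty $E$, $\dim(\bar E\setminus E)<\dim E$. A semialgebraic map whose nonempty fibers have dimension at least $k$ lowers dimension by at least $k$. The image of an open set under a polynomial map has dimension equal to the maximal rank of the Jacobian.

We also use that a matrix with free entries on a given pattern almost always has rank equal to the size of a largest matching in the pattern (Edmonds, 1967).

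**Proof of Lemma 1.** Fix a coordinate $x$ of $\theta$. Consider the set of $\theta$ for which some $\eta$ has $f(\eta)=g(\theta)$ and $\partial g/\partial x\notin\mathrm{range}\,Df(\eta)$. It is semialgebraic. If it has positive measure, it contains a segment along which only $x$ varies. Select such an $\eta(x)$ semialgebraically along the segment. On a subinterval it is differentiable, and there $\partial g/\partial x=Df(\eta(x))\eta'(x)$. This is a contradiction. □

**Proof of Theorem 1.** Let $a_p=Ae_p$. Then
$$\partial\Sigma/\partial\psi_p=a_pa_p^T,\qquad \partial\Sigma/\partial b_{ip}=a_i\circ\Sigma e_p .$$
Both $\Sigma$ and $\Sigma_H$ are polynomial, by acyclicity. Put $q_p=(I-\hat B)a_p$. By Lemma 1, for almost every $\theta$, every fit satisfies
$$q_pq_p^T\in T\ \text{ for all }p,\qquad q_i\circ c_p\in T\ \text{ for all direct edges }p\to i\text{ of }G. \tag{1}$$
From $A=I+AB$ we also get
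$$q_p=e_p-\sum_i\hat b_{ip}e_i+\sum_i b_{ip}q_i . \tag{2}$$

We show that $q_p=e_p$ by induction, treating children in $G$ before their parents. Suppose $q_i=e_i$ for every child $i$ of $p$ in $G$. By (1) and RC1, each such $i$ is also a child of $p$ in $H$. By (2),
$$q_p=e_p+\sum_i(b_{ip}-\hat b_{ip})e_i,$$
where the sum is over the children of $p$ in $H$. If some term is nonzero, let $i$ be the first such child in the ordering of $H$. Then $q_pq_p^T\in T$ is supported on $Z(p,i)\times Z(p,i)$ and has a nonzero $(p,i)$ entry, contradicting RC2.

Hence $(I-\hat B)A=I$, that is, $\hat B=B$. □

**Lemma 2** *(a) If $M\hat\Phi\hat\Lambda^T+\hat\Lambda\hat\Phi M^T+\hat\Lambda Q\hat\Lambda^T=0$ for an arbitrary $n\times k$ matrix $M$, then the columns of $M$ lie in $U$.*

*Under RC3, the following also hold.*

*(b) Every nonzero vector of $U$ has at least three nonzero entries.*

*(c) If $e_i\circ s\in T_0$, then $s=\hat\Lambda\hat\Phi g+\alpha e_i$ for some $g$ and $\alpha$. Under RC4, $g_l=0$ whenever $i\notin\mathrm{ch}(l)$.*

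*(d) If $H$ has no direct edges, then RC1 holds.*

**Proof.** (a) For $z\in U^\perp$ we get $z^TM\hat\Phi\hat\Lambda^T=0$. Since $\hat\Phi\hat\Lambda^T$ has full row rank, $z^TM=0$.

(b) Suppose $u\in U$ is supported in $\{i,j\}$, with $i\ne j$ and $u_j\ne0$. Then $S=uu^T$ and $D=-u_j^2e_je_j^T$ violate RC3.

(c) Write $e_i\circ s=S+D$. By RC3, $D=2\alpha e_ie_i^T$ for some $\alpha$. So $S=e_i\circ w$ with $w=s-\alpha e_i$, and $z_i\,(z^Tw)=0$ for all $z\in U^\perp$. By (b), $e_i\notin U$, so $z_i$ is not identically zero on $U^\perp$. Therefore $z^Tw$ is, and $w=\hat\Lambda\hat\Phi g$ for some $g$.

Now write $S$ in terms of $M$ and $Q$. By (a), the columns of $M-e_ig^T$ lie in $U$. Column $l$ is supported in $\mathrm{ch}(l)\cup\{i\}$, so under RC4 it is a multiple of column $l$ of $\hat\Lambda$. If $i\notin\mathrm{ch}(l)$, its $i$th entry $-g_l$ is therefore zero.

(d) Here $T=T_0$ and $c_p\in U+\hat\psi_pe_p$. If $e_i\circ c_p\in T$ with $p\ne i$, then (c) gives $\hat\psi_pe_p-\alpha e_i\in U$, contradicting (b). □

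**Proof of Theorem 2.** Since $\hat B=B$, we have $\hat R=\Lambda\Phi\Lambda^T+\Psi$. Apply Lemma 1 to the two sides of this equation. With $s_j=\Lambda\Phi e_j$, for almost every $\theta$ and every such fit,
$$e_i\circ s_j\in T_0\quad\text{for each true edge }L_j\to i .$$
Also $s_j\neq0$ almost everywhere, since its $i$th entry is linear in $\lambda_{ij}$ with slope $\Phi_{jj}>0$.

Let $L_j$ have two distinct children $i$ and $i'$. By Lemma 2(c), both $s_j-\alpha e_i$ and $s_j-\alpha'e_{i'}$ lie in $U$. By Lemma 2(b), $\alpha=\alpha'=0$. Thus $s_j=\hat\Lambda\hat\Phi g_j$ for a unique nonzero $g_j$. Under RC4, applying Lemma 2(c) to each child of $L_j$ gives
$$(g_j)_l\ne0\ \Longrightarrow\ \mathrm{ch}_G(L_j)\subseteq\mathrm{ch}_H(l). \tag{3}$$
This proves (a).

In case (b), every $s_j$ lies in $U$. So the diagonal matrix $\hat\Psi-\Psi=\Lambda\Phi\Lambda^T-\hat\Lambda\hat\Phi\hat\Lambda^T$ has its columns in $U$, and vanishes by Lemma 2(b). The vector $\Lambda L$ then has covariance matrix $\hat\Lambda\hat\Phi\hat\Lambda^T$, so it lies in $U$ almost surely. Take $F=(\hat\Lambda^T\hat\Lambda)^{-1}\hat\Lambda^T\Lambda L$.

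In case (c), $\Phi$ is nonsingular, so $\Lambda$ has column space $U$. Suppose its columns are dependent, and let $J$ be a minimal dependent set. Almost surely $|J|\ge2$ and $J$ cannot be matched into its children. Hall's theorem and minimality give $|\mathrm{ch}_G(J)|<|J|$. These columns have rank $|J|-1$, so they span $\mathbb R^{\mathrm{ch}_G(J)}$. This puts a unit vector in $U$, contradicting Lemma 2(b).

Hence $L$ has $k$ components, and the square matrix with columns $g_j$ is invertible. A nonzero term of its determinant gives a bijection $\pi$ with $(g_j)_{\pi(j)}\neq0$ for all $j$. By (3), column $j$ of $\Lambda$ is a vector of $U$ supported in $\mathrm{ch}_H(\pi(j))$. By RC4 it is a multiple of column $\pi(j)$ of $\hat\Lambda$. Since $\hat\Lambda F=\Lambda L$, (c) follows. □

**Proof of Theorem 3.** After Step 1, $\eta$ is still a fit. Apply Theorem 1 and then Theorem 2. Almost surely no true coefficient is zero, so equal coefficients give equal graphs. □

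For the next lemma, put $P=\hat\Psi^{-1}(I-\hat B)$.

**Lemma 3** *Let $H$ be well measured. For almost every $(\hat B,\hat\Lambda,\hat\Psi)$:*

*(a) if $V$ is $U$ or $P^TU$, and $\dim(V\cap\mathbb R^W)=r\ge1$, then $|W|\ge h(r)$;*

*(b) if $|Z|\le d+1$, every vector of $U$ supported in $\mathrm{ch}(l)\cup Z$ is a multiple of column $l$ of $\hat\Lambda$.*

**Proof.** The dimension of $U\cap\mathbb R^W$ is $k$ minus the rank of the rows of $\hat\Lambda$ outside $W$. By the defect form of Hall's theorem, almost everywhere
$$\dim(U\cap\mathbb R^W)=\max_J\big(|J|-|\mathrm{ch}(J)\setminus W|\big).$$
For $W=\mathrm{ch}(l)\cup Z$, condition (ii) makes this at most $1$, which proves (b).

If the maximum is $r\ge1$ and is attained at $J$, then $|J|\ge r$ and
$$|W|\ge|\mathrm{ch}(J)|-|J|+r\ge h(|J|)-|J|+r\ge h(r).$$
This proves (a) for $U$. The minors of $P^T\hat\Lambda$ are rational functions which, at $\hat B=0$, are nonzero multiples of those of $\hat\Lambda$. So almost everywhere $\dim(P^TU\cap\mathbb R^W)\le\dim(U\cap\mathbb R^W)$. As $h$ is increasing, (a) follows for $P^TU$. □

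**Lemma 4** *Let $\Delta$ be symmetric and supported on $W\times W$. If $z^T\Delta z=0$ for all $z\in V^\perp$, then $\mathrm{rank}\,\Delta\le2\dim(V\cap\mathbb R^W)$.*

**Proof.** The projection of $V^\perp$ to $\mathbb R^W$ is the orthogonal complement there of $V\cap\mathbb R^W$. A symmetric form that vanishes on a subspace of codimension $r$ has rank at most $2r$. □

**Proof of Theorem 4(a).** Take parameters that satisfy Lemma 3 and have no zero coefficient. Lemma 3(b) gives RC4.

*RC3.* Suppose $S+D$ vanishes outside row and column $i$. Let $W=\{j\ne i:D_{jj}\ne0\}$ and $r=\dim(U\cap\mathbb R^{W\cup\{i\}})$. The part of $D$ on $W$ vanishes as a form on $V^\perp$, where $V=U+\mathbb Re_i$. Since $\dim(V\cap\mathbb R^W)\le r$, Lemma 4 gives $|W|\le2r$. If $r\ge1$, Lemma 3(a) gives $|W|+1\ge2r+2$, which is impossible. So $r=0$ and $W$ is empty.

If $d=0$, Lemma 2(d) finishes the proof. Assume $d\ge1$. A failure of RC1 or RC2 gives a relation
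$$S+D+\sum_{i,p}\beta_{ip}\,e_i\circ c_p=\Gamma, \tag{4}$$
with $S\in\mathcal S$ and $D$ diagonal, of one of two types:

1. $\Gamma=0$, and $\beta$ is supported on the direct edges together with one further off-diagonal entry $\beta_{mp}\ne0$;
2. $\beta$ is supported on the direct edges, and $\Gamma$ is supported on $Z(p,i)\times Z(p,i)$, with $\Gamma_{pi}\neq0$.

Put $Y=\beta\hat A$. Since $c_p=\hat R\hat A^Te_p$, relation (4) reads
$$\big[(M+Y\hat\Lambda)\hat\Phi\hat\Lambda^T+\hat\Lambda\hat\Phi(M+Y\hat\Lambda)^T+\hat\Lambda Q\hat\Lambda^T\big]+\Xi=0, \tag{5}$$
where $\Xi=D+Y\hat\Psi+\hat\Psi Y^T-\Gamma$.

*Step 1: $\Xi=0$.* By (5), $\Xi$ vanishes as a form on $U^\perp$. Hence
$$\Delta=P^T\Xi P=P^T(D-\Gamma)P+P^T\beta+\beta^TP$$
vanishes as a form on $V^\perp$, where $V=P^TU$.

Call an indicator together with its observed parents a *family*. Row $x$ of $P$ is supported on the family of $x$. Each indicator shares a family with at most $\mu=d^2+1$ indicators, itself included. A nonzero entry of $\Delta$ has both indices in one family, or both in an exceptional set $E$. In type 1, $E$ is the family of $m$ together with $p$. In type 2, $E$ is the union of the families containing $p$. In both cases $|E|\le\mu+1$.

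Let $W$ index the nonzero rows of $\Delta$, and let $r=\dim(V\cap\mathbb R^W)$. Any columns of $\Delta$ forming a basis of its range have supports that cover $W$. So by Lemma 4,
$$|W|\le\mu\,\mathrm{rank}\,\Delta+\mu+1\le(2r+1)\mu+1 .$$
Lemma 3(a) forces $r=0$. Hence $\Delta=0$ and $\Xi=0$. Consequently
$$Y_{xy}\hat\psi_y+Y_{yx}\hat\psi_x=\Gamma_{xy}\quad(x\ne y), \tag{6}$$
and by (5) and Lemma 2(a), the columns of $M+Y\hat\Lambda$ lie in $U$.

*Step 2: a test for invisibility.* Let $y\to x$ be a direct edge such that:

- row $x$ of $\beta$ is supported on the parents of $x$;
- row $x$ of $Y$ equals $\nu e_y^T$, with $\nu\ne0$;
- the rows of $Y$ outside $\{y\}\cup\mathrm{ch}(y)$ vanish.

We claim that $y\to x$ is not visible. Row $x$ of $\beta$ is $\nu e_y^T(I-\hat B)$, so every observed parent of $y$ is a parent of $x$. Column $l$ of $M+Y\hat\Lambda$ is supported in $\mathrm{ch}(l)\cup\{y\}\cup\mathrm{ch}(y)$, and hence in $\mathrm{ch}(l)$, by Lemma 3(b). If $l$ is not a parent of $x$, the entry in row $x$ gives $\nu\hat\lambda_{yl}=0$. So every latent parent of $y$ is also a parent of $x$, as claimed.

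*Step 3: type 2 is impossible.* Here $Y$ is strictly lower triangular in the ordering of $H$. By (6), $Y_{xy}=\Gamma_{xy}/\hat\psi_y$ whenever $y$ precedes $x$. Thus the rows of $Y$ outside $Z(p,i)$ vanish. The only member of $Z(p,i)$ preceding $i$ is $p$, so row $i$ is a nonzero multiple of $e_p^T$. By Step 2, $p\to i$ is not visible, a contradiction.

*Step 4: type 1 is impossible.* For $x\ne m$, row $x$ of $Y$ is supported on the proper ancestors of $x$. So for distinct $x,y\ne m$, one of $Y_{xy}$ and $Y_{yx}$ is zero, and by (6) both are. Each row $x\ne m$ therefore equals $Y_{xm}e_m^T$. If it is nonzero, then $\beta_{xm}=Y_{xm}\ne0$, so $x$ is a child of $m$. Step 2 would then show that $m\to x$ is not visible.

Hence all these rows vanish, and (6) gives $Y=\nu e_me_m^T$. But $\beta=Y(I-\hat B)$ has zero diagonal, so $\nu=0$. Then $\beta=0$, a contradiction. □

**Proof of Theorem 4(b).** Suppose $p\to i$ is not visible. Form $G$ from $H$ by deleting this edge and adding a latent $L_0$ with children $p$ and $i$. Give the old latents the covariance matrix $\hat\Phi$, and let $L_0$ have unit variance and be uncorrelated with them.

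In $G$, write $X_p=\ell_p+u_p$ and $X_i=\ell_i+u_i$, where each $u$ collects the error term and the contribution of $L_0$. With $\nu=\mathrm{cov}(u_p,u_i)/\mathrm{var}(u_p)$,
$$X_i=\nu X_p+(\ell_i-\nu\ell_p)+(u_i-\nu u_p).$$
Every parent of $p$ in $H$ is a parent of $i$, so this has the form prescribed by $H$. The last term is uncorrelated with $u_p$, with the other errors and with the old latents. Thus we have a smooth map from the parameters of $G$, with the old loadings of rank $k$, to fits $(\hat B,\hat\Lambda,\hat\Psi)$ of $H$.

This map is onto: the substitution can be reversed, and every positive definite $2\times2$ matrix is a positive diagonal matrix plus some $vv^T$. By Sard's theorem almost every value is regular, so a set of positive measure has a preimage of positive measure. On that preimage, the conclusion that $p\to i$ is in $G$ is false. □

**Proof of Corollary 1.** The true model is proper. By Theorem 4(a), its own parameters are almost surely an accepted fit. Apply Theorem 3. □

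**Proof of Corollary 2.** Let $\mathcal P$ be the set of $\eta$ that satisfy RC1–RC4 and have no zero coefficient. It is semialgebraic, has full measure, and is invariant under rescaling the latents. By Lemma 2(b), $H$ is proper when taken as the true model.

(a) Apply Theorem 3 with $G=H$, and Fubini's theorem in $\Phi$. For almost every $\eta$, all fits of $\Sigma_H(\eta)$ in $\mathcal P$ agree with $\eta$ up to order and scale. So the generic fiber of $\Sigma_H$ has local dimension $k$, and $\dim H$ is the number of parameters minus $k$. The complement of $\mathcal P$ has lower dimension, and the fibers of $\Sigma_H$ on it have dimension at least $k$. Its image therefore has dimension below $\dim H$, and the preimage of that image is null. Outside this preimage, all fits lie in $\mathcal P$.

(b) Suppose $H'$ has at least two children per latent and $\dim H'\le\dim H$. Suppose also that the closure of its image contains $\Sigma_H(\eta)$ for a set of $\eta$ of positive measure. Taking the closure adds only a set of dimension below $\dim H'$. So the set $\mathcal C$ of matrices having both a fit by $H'$ and a fit in $\mathcal P$ has dimension $\dim H\ge\dim H'$.

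It follows that $\mathcal C$ has interior points relative to the image of $H'$. Its preimage then contains an open set of parameters of $H'$. Theorem 3 with $G=H'$ shows that $H'$ is a relabeling of $H$. There are finitely many $H'$, so (b) follows. □

**Proof of Proposition 1.** Take a simple $6$-regular graph of girth greater than $m$ (Erdős and Sachs, 1963). Let its vertices be latents, and let each edge be an indicator whose parents are its endpoints. A nonempty set $J$ has at least $\max(6,3|J|)\ge2|J|+2$ children. If $l\notin J$, at least $5|J|/2\ge|J|+1$ of them lie outside $\mathrm{ch}(l)$. So the graph is well measured.

Any $m$ edges form a forest and can be matched to distinct endpoints. The corresponding rows of a generic $\hat\Lambda$ are thus independent. As $\hat\Phi$ and $\hat\Psi$ vary, these indicators take every positive definite covariance matrix. □

**Lemma 5** *Let $\mathcal K$ be as in Theorem 5, and let $\kappa,\kappa'>0$. There is a constant $C$ with the following property. Let $\Sigma(x)$ be a curve of symmetric matrices, polynomial of degree at most two, with $\|\Sigma'(x)\|\le\kappa'$ on $[-\kappa,\kappa]$. For all $\delta,\tau>0$, the set of $x\in[-\kappa,\kappa]$ for which some $\eta\in\mathcal K$ satisfies*
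$$\|\Sigma(x)-\Sigma_H(\eta)\|\le\delta,\qquad\mathrm{dist}\big(\Sigma'(x),\mathrm{range}\,D\Sigma_H(\eta)\big)>\tau$$
*has measure at most $C\delta/\tau$.*

**Proof.** We may assume that $\tau\le\kappa'$ and that $\delta/\tau$ is below any fixed constant, since otherwise the claim is trivial.

The rank of $D\Sigma_H$ is constant near $\mathcal K$. So each point of $\mathcal K$ has a compact neighborhood $\mathcal N$ whose image lies in the graph of a smooth semialgebraic function of $\dim H$ coordinates. Subtract this function from the remaining coordinates. This gives a smooth semialgebraic submersion $f$, defined near $\Sigma_H(\mathcal N)$, such that for $\eta\in\mathcal N$,
$$f(\Sigma_H(\eta))=0,\qquad\ker Df(\Sigma_H(\eta))=\mathrm{range}\,D\Sigma_H(\eta).$$
Finitely many such neighborhoods cover $\mathcal K$, so it suffices to treat one.

By compactness there are constants $c_1,C_1>0$ such that every $x$ in question satisfies
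$$\|f(\Sigma(x))\|\le C_1\delta,\qquad\|Df(\Sigma(x))\Sigma'(x)\|\ge c_1\tau-C_1\kappa'\delta\ge c_1\tau/2 .$$
Hence some coordinate $g$ of $f(\Sigma(\cdot))$ has $|g(x)|\le C_1\delta$ and $|g'(x)|\ge c_2\tau$, for a constant $c_2>0$.

The level sets of $g$ form a semialgebraic family, indexed by the level and the coefficients of the curve. So each has at most $C_2$ isolated points, with $C_2$ independent of the curve. By change of variables, the integral of $|g'|$ over $\{|g|\le C_1\delta\}$ is at most $2C_1C_2\delta$. The part of this set where $|g'|\ge c_2\tau$ therefore has measure at most $2C_1C_2\delta/(c_2\tau)$. Sum over the coordinates. □

**Proof of Theorem 5.** All constants below depend only on $H,\mathcal K,\gamma$ and $\kappa$. As a function of any one coordinate of $(B,\Psi)$, the matrix $\Sigma$ is a polynomial of degree at most two, because a directed path uses an edge at most once. Its derivative is bounded by a constant.

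Let $\tau>0$. We may assume $\delta\le\tau$, since otherwise the bound $O(\delta/\tau)$ below is trivial. By Lemma 5 and Fubini's theorem, outside a set of measure $O(\delta/\tau)$ the following holds. For every $\eta\in\mathcal K$ with $\|\Sigma-\Sigma_H(\eta)\|\le\delta$, all the matrices in (1) lie within $O(\tau)$ of $T$. Here we used $(I-\hat B)\Sigma e_p=c_p+O(\delta)$.

Suppose $\eta$ has margin $\gamma$, and $\tau$ is at most a small constant $\tau_0$. We repeat the induction of Theorem 1 to show that $q_p=e_p+O(\tau)$. For each child $i$ of $p$ in $G$, the induction hypothesis gives $\mathrm{dist}(e_i\circ c_p,T)=O(\tau)<\gamma$. So $p\to i$ is an edge of $H$. By (2), $q_p=q+O(\tau)$, where
$$q=e_p+\sum_i(b_{ip}-\hat b_{ip})e_i$$
and the sum is over the children of $p$ in $H$.

Take these children in order. If the terms before $i$ are $O(\tau)$, deleting them leaves a vector $q'$ supported on $Z(p,i)$, with $\mathrm{dist}(q'q'^T,T)=O(\tau)$. The margin then gives $b_{ip}-\hat b_{ip}=O(\tau)$. This completes the induction, and shows that $\|\hat B-B\|\le C'\tau$.

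Finally, take $\tau=\min(\tau_0,t/C')$. Since $\|\hat B-B\|$ is bounded, only bounded $t$ matter, and for these $\delta/\tau=O(\delta/t)$. □

**Proof of Corollary 3.** By Chebyshev's inequality there is a constant $\rho_\alpha$ such that, with probability at least $1-\alpha/2$, the sample covariance matrix is within $\rho_\alpha/\sqrt N$ of $\Sigma$. Apply Theorem 5 with $\delta=(\rho+\rho_\alpha)/\sqrt N$ and $t=2\kappa C\delta/\alpha$. The exceptional set has probability at most $\kappa C\delta/t=\alpha/2$. □
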